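# Lower and upper bounds for the privacy-preserving release of many chi-squared statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Sei and Ohsuga's method RandChiDist releases the χ² value of an $I\times J$ table with public row totals under $\epsilon$-differential privacy. Its noise stays bounded as $J$ grows. A study usually forms many tables from one cohort, and dividing the privacy budget among $k$ tables multiplies the noise by $k$. For counts, much better methods are known when records are short. We ask whether the same is true for χ² values.

**Results:** Consider $n$ individuals with $d$-bit records, pure differential privacy with $\epsilon\le1$, and the worst family of $k$ tables. Let $\kappa=\min\{k,\epsilon m\}$, where $m$ is the smallest row total. We prove that the optimal maximum error is
$$\frac1\epsilon\min\{\kappa,\;Jd+\sqrt{\kappa d}\}$$
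up to a factor $n^{o(1)}$. This holds when $J\ge4$, $\kappa\ge32$, both $n/m$ and $\ln k$ are $n^{o(1)}$, and $d\ge n^{C/\ln\ln n}$ for an absolute constant $C$. The lower bound hides a locally decodable code in the columns of the tables. The upper bound holds for every family of tables and uses an algorithm that is not computationally efficient.

**Conclusions:** The number of columns hardly affects the cost of one table, but it contributes an almost linear term to the cost of many. In the range above, RandChiDist with a divided budget is nearly optimal while $k\le\min\{Jd,\epsilon m\}$. It can be improved polynomially once $k$ exceeds this value by a power of $n$.

**Keywords:** Differential privacy, Chi-squared testing, Lower bounds, Locally decodable codes

## Introduction

An association study compares groups, such as cases and controls, through the χ² values of contingency tables. The columns of a table are often the joint genotypes of several single-nucleotide polymorphisms (SNPs). A short list of SNPs therefore produces many tables, each with many columns.

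Sei and Ohsuga [1] computed the global sensitivity $\Delta_R$ of the χ² value when the row totals are public. It is bounded independently of the number of columns, and it is less than 4 for two equal groups. RandChiDist adds Laplace noise of scale $\Delta_R/\epsilon$. Their analysis concerns a single table. If $k$ tables describe the same people, the same guarantee is obtained with scale $k\Delta_R/\epsilon$. We call this method *split RandChiDist*.

One might expect the factor $k$ to be avoidable. Any $k$ counts over $n$ records of $d$ bits can be released with error $O(\sqrt{nd\ln k/\epsilon})$ [2], and one person changes a χ² value about as little as a count.

We show that this expectation fails for wide tables, and we determine by how much.

- **Wide tables.** Fix $\gamma>0$. Suppose that $k$ is large, that $J\ge k$, and that every row total is at least $k/\epsilon$. There are tables on records of only $O_\gamma(k^\gamma)$ bits for which every $\epsilon$-differentially private method has error $\Omega_\gamma(k\Delta_R/\epsilon)$. Theorem 1 gives the bound for general $J$. Theorem 3 gives a weaker version for ordinary joint-genotype tables.
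- **Narrower tables.** A new method, MedChi, has the error known for counts plus a term of order $Jd/\epsilon$, up to logarithms and for bounded $\Delta_R$ (Theorem 4).
- **Matching bounds.** Under the conditions stated in the abstract, the two bounds agree up to a factor $n^{o(1)}$ (Theorem 5).

The "Preliminaries" section defines the problem, and the "Related work" section reviews earlier results. The "Lower bounds" and "Proposed method" sections contain the two halves of the argument. The "Evaluation" section compares them. The "Discussion" and "Conclusion" sections describe their scope.

## Preliminaries

### χ² values of many tables

Each of $n$ individuals belongs to a fixed row $i\in\{1,\dots,I\}$, where $I\ge2$. The row totals $m_i\ge1$ are public. As in [1], $\alpha$ and $\beta$ denote the rows with the smallest and second smallest totals.

A database $D$ assigns a record in $\{0,1\}^d$ to each individual. Table $t$ is specified by a public *rule* $f_t:\{0,1\}^d\to\{1,\dots,J\}$, which places each record in a column. Its χ² value is $\chi_t^2(D)$, with empty columns contributing zero. A table is *multi-locus* if its rule returns the values of a chosen set of bits. Table 1 of [1] is the case of two bits.

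**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $k,\ J,\ d$ | Numbers of tables, columns per table, and bits per record |
| $w_i$ | $n/m_i$ |
| $\Delta$ | $w_\alpha+w_\beta$ |
| $\kappa$ | $\min\{k,\epsilon m_\alpha\}$ |
| $\mathrm{dist}(D,D')$ | Number of individuals whose records differ |

The formula for $\Delta_R$ in [1] gives $\Delta/2\le\Delta_R\le\Delta$. Also, $I\le n/m_\alpha\le\Delta$.

For a column $o\in[0,\infty)^I$ with total $|o|$, define
$$g(o)=\sum_i w_io_i\Bigl(1-\frac{o_i}{|o|}\Bigr),\qquad g(0)=0 .$$
Let $G_t(D)$ be the sum of $g$ over the columns of table $t$. Expanding Pearson's statistic gives
$$\chi_t^2(D)=n(I-1)-G_t(D).\tag{1}$$
It therefore suffices to study $G=(G_1,\dots,G_k)$. A column containing only one row has $g=0$. A column containing only rows $\alpha$ and $\beta$ has
$$g(o)=\Delta\,\frac{o_\alpha o_\beta}{o_\alpha+o_\beta}.\tag{2}$$

**Lemma 1** *For nonzero columns $o,o'$ and every row $a$,*
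$$0\le\partial_ag(o)\le\Delta,\qquad|\partial_ag(o)-\partial_ag(o')|\le4\Delta\,\frac{\|o-o'\|_1}{|o'|}.$$

*Proof* With $u=o/|o|$, we have $\partial_ag(o)=w_a(1-u_a)^2+\sum_{i\ne a}w_iu_i^2$. This lies in $[0,\Delta]$. It changes by at most $2\Delta\|u-u'\|_1$ when $u$ is replaced by $u'=o'/|o'|$. Finally, $\|u-u'\|_1\le2\|o-o'\|_1/|o'|$. □

In particular, $g$ is $\Delta$-Lipschitz in the $\ell_1$ norm. Moving one record lowers one column's value and raises another's, each by at most $\Delta$. Thus $G_t$ has sensitivity at most $\Delta$.

### Privacy model

Throughout, $0<\epsilon\le1$.

**Definition 1 ($\epsilon$-differential privacy [3])** *A mechanism $\mathcal M$ is $\epsilon$-differentially private if $P(\mathcal M(D)\in Y)\le e^{\epsilon}P(\mathcal M(D')\in Y)$ for all events $Y$ whenever $\mathrm{dist}(D,D')=1$.*

**Definition 2 (Optimal error)** *The error of $\mathcal M$ on a family of rules is*
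$$\max_D\mathbb E\max_t|\mathcal M_t(D)-\chi_t^2(D)|.$$
*The average error is defined with the mean over $t$ in place of the maximum. For each family of $k$ rules, take the infimum of the error over all $\epsilon$-differentially private mechanisms. The largest of these values is denoted by $\mathrm{Err}$.*

Rules may be repeated, columns left empty, and bits left unused. Hence $\mathrm{Err}$ is nondecreasing in $k$, $J$, and $d$.

## Related work

Uhler et al. [4] and Yu et al. [5] computed the sensitivity of χ² for case-control genotype tables and used it to release the most significant SNPs. Sei and Ohsuga [1] treated tables of every shape. Gaboardi et al. [6] and Kifer and Rogers [7] constructed tests from noisy cells. These papers give no lower bound for releasing many χ² values.

For counts, Blum et al. [8] obtained error of order $n^{2/3}$. Fitzsimons [2] recently reached $O(\sqrt{nd\ln k/\epsilon})$, and Zou [9] obtained the square-root rate in time polynomial in the size of the record universe. Applying [2] to all signed sums of the cells of each table estimates every table in the $\ell_1$ norm. For fixed $I$, this gives χ² error
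$$O\Bigl(\Delta\sqrt{nd(J+\ln k)/\epsilon}\Bigr).\tag{3}$$
For large $k$, this is the best bound we know how to deduce from earlier work. Theorem 4 replaces the product of $\sqrt n$ and $\sqrt J$ by a sum of $\sqrt n$ and $J$.

Hardt and Talwar [10] introduced packing lower bounds. They and De [11] proved bounds of order $\sqrt{kd}/\epsilon$ for counts. Theorem 2 transfers such a bound to χ², using the Hadamard decoding of Dwork and Yekhanin [12]. We include it to complete the formula for $\mathrm{Err}$.

The closest result to Theorem 1 is De's bound $\Omega(k/\epsilon)$ for specially designed low-sensitivity functions, built from distances to codewords [11]. Here the statistic is prescribed, and only the assignment of records to columns can be chosen. Theorem 4 shows that De's bound does not extend to narrow tables on short records.

Our construction uses the derivative encoding of Woodruff and Yekhanin [13], developed into multiplicity codes by Kopparty et al. [14]. Briët et al. [15] related locally decodable codes to families of smooth nonlinear functions. Comparing gadgets of even and odd weight is a familiar device in streaming lower bounds [16].

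Our algorithm uses the halving rule of the median mechanism [17] and the exponential mechanism [18]. It takes the likelihood envelope, and the use of Jensen's inequality on a fixed transcript, from Fitzsimons [2]. His sampling argument requires linear queries. We apply it to χ² by averaging the statistic over subsamples and proving Lemma 6.

### Adversarial model

A trusted server holds $D$ and publishes all $k$ values at once. The analyst knows the rules and each individual's row, and may know every record but one. The rules do not depend on the data.

## Lower bounds

### Overview

We encode a secret string in the records of row $\beta$. The code symbols can be grouped into lines in a different way for each bit of the secret. The symbols on one line determine bits whose parity is that secret bit. A rule then arranges the records so that this parity changes the χ² value. All lines change it in the same direction, so accurate answers reveal the secret.

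In this section, $Q\ge4$ is a power of two and $N=Q2^{Q+2}$, so that $QN\le8^Q$. Let $\mathbb F$ be the field with $Q$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Fix an additive map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$. Let $\mathcal Z$ be the set of the $2^{Q-2}$ vectors of even weight in $\{0,1\}^{\mathbb F^*}$.

### Tables with many columns

**Theorem 1** *Let $\gamma=2/\log_2Q$. If $\min\{J,\kappa\}\ge8^Q$ and $d\ge8^QJ^\gamma$, then*
$$\mathrm{Err}\ge2^{-8Q}\,\frac\Delta\epsilon\min\{\kappa,\;J^{1-\gamma}d\}.$$

*Proof* Let $r$ be the largest integer with $NQ^r\le\min\{J,\kappa\}$. Then $r\ge1$ and $4^r=(Q^r)^\gamma\le J^\gamma$. Put
$$h=\Bigl\lfloor\min\Bigl\{\frac{\kappa}{Q^r},\frac d{QJ^\gamma}\Bigr\}\Bigr\rfloor\ge N,\qquad K=hQ^r .$$
These values satisfy the hypotheses of Proposition 1 below.

If $\kappa<J$, then $K\ge NQ^r>\kappa/Q$. If $J\le\kappa$, then $Q^r>J/8^Q$. In both cases,
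$$K\ge\frac{\min\{\kappa,J^{1-\gamma}d\}}{2Q\,8^Q}.\tag{4}$$
Proposition 1 and the inequality $64Q\le4^Q$ complete the proof. □

**Proposition 1** *Let $r\ge1$ and $h\ge N$ be integers. Suppose that $K=hQ^r\le\kappa$, $J\ge NQ^r$, and $d\ge hQ4^r$. Then there are $K$ rules on which every $\epsilon$-differentially private mechanism has average error at least $\Delta K/(32\cdot8^Q\epsilon)$.*

*Proof* We construct the databases, then the rules, and then compute the statistics.

*Databases.* Index a string $b\in\{0,1\}^K$ by pairs $(a,x)$, where $1\le a\le h$ and $x\in\mathbb F^r$. Let $P_a$ be the polynomial of degree at most $Q-1$ in each variable with $P_a(x)=b_{a,x}$ for all $x$.

For a polynomial $P$ and a point $u$, let $P^{[u]}$ list the coefficients of $P(u+X)$ of total degree at most $r$ in $X=(X_1,\dots,X_r)$. The list has $\binom{2r}r\le4^r$ entries.

Put $R=\lfloor h/(\epsilon N)\rfloor\ge h/(2\epsilon N)$. The database $D_b$ is as follows.

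- Row $\alpha$ contains $R$ copies of $(0,v,z)$ for each $v\in\mathbb F^r$ and $z\in\mathcal Z$.
- Row $\beta$ contains $R$ copies of $(\lambda,u,z,P_1^{[u]},\dots,P_h^{[u]})$ for each $\lambda\in\mathbb F^*$, $u\in\mathbb F^r$, and $z\in\mathcal Z$.
- Everyone else has a fixed blank record.

The same individuals receive the nonblank records for every $b$. Including a flag for blanks, a record needs at most $Q+(r+1+h4^r)\log_2Q\le hQ4^r$ bits. The number of nonblank records in row $\beta$ is
$$R(Q-1)2^{Q-2}Q^r\le\frac{RNQ^r}{16}\le\frac K{16\epsilon}\le m_\alpha,\tag{5}$$
and row $\alpha$ has fewer. Hence the records fit in their rows. Only the records counted in (5) depend on $b$.

*Rules.* Table $(a,x)$ has a column for each pair $(v,z)$, a discard column, and a blank column. This is at most $NQ^r\le J$ columns. The record $(0,v,z)$ goes to column $(v,z)$.

For a record $(\lambda,u,z,\dots)$ with $\lambda\ne0$, the rule computes
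$$v=(u-x)/\lambda,\qquad c_\lambda(v)=\varphi_{\lambda,v}\bigl(P_a^{[u]}\bigr),$$
where $\varphi_{\lambda,v}$ is given by Lemma 2. The record goes to column $(v,z)$ if $c_\lambda(v)\oplus z_\lambda=1$, and to the discard column otherwise. All other strings go to the blank column. The rule reads only the record and does not depend on $b$.

*Statistics.* For each $\lambda$, the map $u\mapsto v$ is a bijection. Thus column $(v,z)$ contains $R$ members of row $\alpha$ and $R\,|c(v)\oplus z|$ members of row $\beta$. By Lemma 2, the vector $c(v)$ has parity $b_{a,x}$ for every $v$.

The discard column has $g=0$, and the blank column does not depend on $b$. Applying Lemma 3 to each of the $Q^r$ values of $v$ gives
$$G_{a,x}(D_b)=A+\Delta RQ^{r-1}\,b_{a,x},\tag{6}$$
where $A$ does not depend on $b$. By (5), (6), and Lemma 4, the average error is at least
$$\frac{\Delta RQ^{r-1}}{16}\ge\frac{\Delta K}{32\epsilon QN}\ge\frac{\Delta K}{32\cdot8^Q\epsilon}.\qquad□$$

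It remains to prove the three lemmas. The first is the standard decoding step of [13, 14].

**Lemma 2** *There are $\{0,1\}$-valued functions $\varphi_{\lambda,v}$ such that, for every polynomial $P$ in $r$ variables of total degree at most $r(Q-1)$ and all $x,v\in\mathbb F^r$,*
$$\bigoplus_{\lambda\in\mathbb F^*}\varphi_{\lambda,v}\bigl(P^{[x+\lambda v]}\bigr)=\tau(P(x)).$$

*Proof* The univariate polynomial $\psi(Y)=P(x+Yv)$ has degree less than $(r+1)(Q-1)$. Since $\psi(Y)=P(x+\lambda v+(Y-\lambda)v)$, its remainder $\psi_\lambda$ modulo $(Y-\lambda)^{r+1}$ is determined by $\lambda$, $v$, and $P^{[x+\lambda v]}$.

By the Chinese remainder theorem, the map $\psi\mapsto(\psi_\lambda)_{\lambda\in\mathbb F^*}$ is a linear bijection on polynomials of degree less than $(r+1)(Q-1)$. Hence $P(x)=\psi(0)=\sum_\lambda B_\lambda(\psi_\lambda)$ for fixed linear functionals $B_\lambda$. Let $\varphi_{\lambda,v}$ return $\tau(B_\lambda(\psi_\lambda))$. □

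**Lemma 3** *Let $c\in\{0,1\}^{\mathbb F^*}$. For each $z\in\mathcal Z$, form a column with $R$ members of row $\alpha$ and $R\,|c\oplus z|$ members of row $\beta$. The sum of $g$ over these columns depends only on the parity of $c$. It is larger by $\Delta R/Q$ when the parity is odd.*

*Proof* As $z$ varies, $c\oplus z$ runs over all vectors with the parity of $c$. By (2), a vector of weight $s$ contributes $\Delta R\,(1-\frac1{s+1})$. The odd sum minus the even sum is therefore
$$\Delta R\sum_{s=0}^{Q-1}\binom{Q-1}s\frac{(-1)^s}{s+1}=\Delta R\int_0^1(1-y)^{Q-1}dy=\frac{\Delta R}Q.\qquad□$$

**Lemma 4** *Let $K\ge12$, and let the databases $D_b$, $b\in\{0,1\}^K$, have pairwise distances at most $K/(16\epsilon)$.*

*(a) No $\epsilon$-differentially private algorithm outputs, on every $D_b$ and with probability greater than $1/2$, a string within Hamming distance $K/4$ of $b$.*

*(b) If $K$ tables satisfy $G_t(D_b)=A_t+\Gamma b_t$ for constants $A_t$ and $\Gamma>0$, then every $\epsilon$-differentially private mechanism has average error at least $\Gamma/16$ on them.*

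*Proof* (a) Run such an algorithm on $D_0$. By privacy, the expected number of strings within distance $K/4$ of its output exceeds $2^Ke^{-K/16}/2$. By Hoeffding's inequality, this number is at most $2^Ke^{-K/8}$. Thus $e^{K/16}<2$, which contradicts $K\ge12$.

(b) Suppose that the average error is less than $\Gamma/16$. With probability greater than $1/2$, the mean of the $K$ absolute errors is less than $\Gamma/8$. Fewer than $K/4$ answers then have error $\Gamma/2$ or more. Rounding the answers contradicts (a). □

### Tables with few columns

**Theorem 2** *If $J\ge4$, $\kappa\ge32$, and $d\ge64+2\log_2n$, then*
$$\mathrm{Err}\ge10^{-4}\,\frac\Delta\epsilon\min\{\kappa,\sqrt{\kappa d}\}.$$

*Proof* Let $h=\lfloor\min\{\kappa,d/2\}\rfloor\ge32$. Let $M$ be the largest power of two with $K=Mh\le\kappa$, and put $R=\lfloor h/(32\epsilon)\rfloor$.

Given $b\in\{0,1\}^{M\times h}$, place in each of rows $\alpha$ and $\beta$, for every $l\le M$, $R$ records containing a row tag, $l$, and $(b_{l,1},\dots,b_{l,h})$. Everyone else is blank. Records need $2+\log_2M+h\le d$ bits. There are $2MR\le K/(16\epsilon)\le m_\alpha$ nonblank records.

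Let $H$ be an $M\times M$ Hadamard matrix whose first row consists of ones. Table $(a,s)$ sends a nonblank record to column 1 if $b_{l,a}=H_{s,l}=1$. Otherwise it sends the record to column 2 or 3 according to its tag. Blanks go to column 4. By (2), $G_{a,s}$ is a constant plus $\Delta Rc_{a,s}/2$, where
$$c_{a,s}=\#\{l:b_{l,a}=H_{s,l}=1\},\qquad(Hb)_{s,a}=2c_{a,s}-c_{a,1}.$$

Suppose that all answers have error at most $\Delta R\sqrt M/24$. Then every entry of $Hb$ is known to within $\sqrt M/4$. Inverting $H$ gives each column of $b$ with squared Euclidean error at most $M/16$, so rounding makes at most $K/4$ mistakes in total.

Lemma 4(a) and Markov's inequality now give $\mathrm{Err}\ge\Delta R\sqrt M/48\ge\Delta\sqrt{hK}/(3072\epsilon)$. Finally, $h\ge\min\{\kappa,d\}/4$ and $K\ge\kappa/2$. □

### Multi-locus tables

The rules of Proposition 1 perform arithmetic on the records. For a narrower range of $k$, it is enough to select bits.

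**Theorem 3** *For every $\gamma\in(0,1/2)$, there is $c>0$ such that the following holds for infinitely many $d$. There are $k$ multi-locus tables, with $d^{1+c/\ln\ln d}\le k\le d^2$, each using at most $\log_2d$ bits. If $\epsilon m_\alpha\ge k$, every $\epsilon$-differentially private mechanism has average error at least $(\Delta k/\epsilon)(d/k)^\gamma$ on them.*

*Proof* Fix an integer $s$ with $s^\gamma\ge8$. Let $Q$ be large, and put $r=sQ$. Let $S\subset\mathbb F^r$ consist of the zero-one vectors of weight $Q-2$, so that $s^{Q-2}\le|S|\le2^r$. Put
$$h=NQ^r,\qquad k=h|S|,\qquad R=\lfloor|S|/\epsilon\rfloor .$$

For $b$ indexed by $a\le h$ and $x\in S$, let $P_a=\sum_{x\in S}b_{a,x}\prod_{i:x_i=1}X_i$. Then $P_a(x)=b_{a,x}$ on $S$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. Hence, for every $v$,
$$b_{a,x}=\bigoplus_{\lambda\in\mathbb F^*}\tau(P_a(x+\lambda v)).$$

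Use $R$ copies of each of the following records.

- In row $\beta$, the record for $(\lambda,u,z)$ contains a flag 1, the vector $z$, the $h$ bits $\tau(P_a(u))\oplus z_\lambda$, and $2r$ fields. Field $(i,e)$, for $i\le r$ and $e\in\{0,1\}$, holds $(u_i-e)/\lambda$.
- In row $\alpha$, the record for $(v,z)$ contains a flag 1, the vector $z$, $h$ ones, and $v_i$ in both fields $(i,0)$ and $(i,1)$.

Blank records consist of zeros. The record length is $d=Q+h+2r\log_2Q\le2h$. Row $\beta$ has at most $Rh/16\le k/(16\epsilon)$ nonblank records.

Table $(a,x)$ selects the flag, $z$, the $a$th of the $h$ bits, and the fields $(i,x_i)$. This is $Q+1+r\log_2Q\le\log_2d$ bits. A nonblank column whose $a$th bit is 0 contains only row $\beta$. The columns whose $a$th bit is 1 are the columns $(v,z)$ of Proposition 1, with $c_\lambda(v)=\tau(P_a(x+\lambda v))$.

Thus (6) holds, and Lemma 4 gives average error at least
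$$\frac{\Delta RQ^{r-1}}{16}\ge\frac{\Delta k}{128\,Q^22^Q\epsilon}.$$
For large $Q$, we have $(k/d)^\gamma\ge8^{Q-2}/2\ge128\,Q^22^Q$. Moreover, $|S|\le h\le d$, $\ln d=\Theta(Q\ln Q)$, and $\ln(k/d)=\Omega(Q)$. These facts give the stated range of $k$. □

This bound exceeds the counting rate $\Delta\sqrt{kd}/\epsilon$ by the factor $(k/d)^{1/2-\gamma}$, which grows faster than every power of $\ln d$.

## Proposed method

### Overview

MedChi aims at a smoothed version of $G$. It privately produces a list of guesses and then selects one of them. Its parameters are
$$L=\ln(n^22^d),\qquad p=\frac\epsilon{8L},\qquad T=\bigl\lceil L+\min\{\epsilon n,\;k\log_2(n+1)\}\bigr\rceil,$$
$$\Lambda=32I\Delta,\qquad\eta=\frac{\epsilon}{8\Lambda\sqrt{TL}},\qquad\ell=\ln(2kTn).$$

For a set $U$ of individuals, let $G(D;U)$ be computed from the members of $U$ only, keeping the original weights $w_i$. When $U$ is random, it contains each individual independently with probability $p$. The smoothed statistic is
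$$\theta(D)=\mathbb E_U\,G(D;U)/p .$$

We use a public finite set $\mathcal C\subset\mathbb R^k$ of candidates. If $k\log_2(n+1)\le\epsilon n$, it is the grid $\{0,I,\dots,nI\}^k$. Otherwise it consists of all vectors $G(D;U)/p$, over all databases $D$ and all sets $U$ with $|U|\le4pn$.

For any $\theta\in\mathbb R^k$, consider the following process, starting from $\mathcal C_1=\mathcal C$. In round $s=1,\dots,T$:

1. Let $y_s$ be the coordinatewise median of $\mathcal C_s$, or zero if $\mathcal C_s$ is empty.
2. Draw $(t_s,\sigma_s)\in\{1,\dots,k\}\times\{\pm1\}$, giving $(t,\sigma)$ probability proportional to $\exp(\eta\sigma(\theta_t-y_{s,t}))$.
3. Set $\mathcal C_{s+1}=\{c\in\mathcal C_s:\sigma_s(c_{t_s}-y_{s,t_s})>0\}$.

Let $P_\theta(\omega)$ be the probability of the transcript $\omega=(t_s,\sigma_s)_{s\le T}$. The transcript alone determines all the guesses $y_s$. Following [2], define the envelope
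$$W_D(\omega)=\max_{D'}e^{-\epsilon\,\mathrm{dist}(D,D')/4}P_{\theta(D')}(\omega).$$

**Algorithm 1** MedChi

**Input:** Database $D$, rules $f_1,\dots,f_k$, privacy parameter $\epsilon$

**Output:** Estimates of the $k$ χ² values

1. Draw $\omega$ with probability proportional to $W_D(\omega)$.
2. Compute $y_1,\dots,y_T$ from $\omega$.
3. Draw $s$ with probability proportional to $\exp(-\epsilon\|G(D)-y_s\|_\infty/(4\Delta))$.
4. Return $n(I-1)-y_{s,t}$ for each $t$, clipped to $[0,n(I-1)]$.

### Privacy and accuracy

**Theorem 4** *For all row totals and every family of rules, MedChi is $\epsilon$-differentially private and has error at most*
$$\frac\Delta\epsilon\Bigl(8JL+520\,I\ell\sqrt{TL}\Bigr).$$

*Proof* Changing one record changes each $W_D(\omega)$, and hence their sum, by a factor of at most $e^{\epsilon/4}$. Step 1 is therefore $\epsilon/2$-differentially private. The same argument applies to step 3, because each $G_t$ has sensitivity at most $\Delta$. Composition proves privacy.

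Call $\omega$ *good* if some $y_s$ satisfies $\|y_s-\theta(D)\|_\infty\le2\ell/\eta$. We have $W_D\ge P_{\theta(D)}$. By Propositions 2 and 3 below, step 1 produces a good transcript with probability at least $e^{-1/n}(1-1/n)\ge1-2/n$. By Lemma 5, some guess is then within
$$\frac{\Delta J}p+\frac{2\ell}\eta=\frac\Delta\epsilon\bigl(8JL+512\,I\ell\sqrt{TL}\bigr)$$
of $G(D)$.

If $s$ is drawn with probability proportional to $e^{-ae_s}$, then $\mathbb Ee_s\le\min_se_s+(\ln T)/a$, because its entropy is at most $\ln T$. Thus step 3 adds at most $4\Delta(\ln T)/\epsilon$ in expectation. Clipping limits the contribution of the other transcripts to $(2/n)\,nI=2I$. Adding these terms proves the bound. □

**Proposition 2** *Under $P_{\theta(D)}$, the transcript is good with probability at least $1-1/n$.*

*Proof* We first show that $|\mathcal C|<2^T$ and that some $c\in\mathcal C$ is within $\ell/\eta$ of $\theta=\theta(D)$ in every coordinate.

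For the grid, $|\mathcal C|=(n+1)^k$. Lemma 5 gives $0\le\theta_t\le nI$, and the grid spacing is $I\le\ell/\eta$.

In the other case, $T\ge\epsilon n$. A candidate is determined by at most $4pn$ pairs of an individual and a record. Hence
$$|\mathcal C|\le(1+n2^d)^{4pn}\le e^{4pnL}=e^{\epsilon n/2}<2^T.$$
By Lemma 6(a) and a union bound, $\|G(D;U)/p-\theta\|_\infty>\ell/\eta$ has probability at most $2ke^{1/8-\ell}<1/2$. Also, $P(|U|>4pn)\le1/4$. A suitable $c$ therefore exists.

In each round, the largest score $\sigma(\theta_t-y_{s,t})$ equals $\|\theta-y_s\|_\infty$. The selected score falls more than $\ell/\eta$ below it with probability at most $2ke^{-\ell}=1/(Tn)$. With probability at least $1-1/n$, this never happens.

Each round retains at most half of the candidates, so $c$ is removed in some round $s$. In that round $\sigma_s(c_{t_s}-y_{s,t_s})\le0$, so the selected score is at most $\ell/\eta$. Consequently $\|\theta-y_s\|_\infty\le2\ell/\eta$. □

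**Proposition 3** *For every $D$, $\sum_\omega W_D(\omega)\le e^{1/n}$.*

*Proof* For a set $U$ and a database $B$, put $\theta^{U,B}=\theta(D)+(G(B;U)-G(D;U))/p$. Define
$$\Phi(\omega)=\mathbb E_U\sum_Be^{-L\,\mathrm{dist}(D,B)}P_{\theta^{U,B}}(\omega).$$
Its total mass is at most $(1+2^de^{-L})^n\le e^{1/n}$. We show that $W_D\le\Phi$.

Fix $\omega$ and $D'$, and let $\rho=\mathrm{dist}(D,D')$. Let $B_U$ agree with $D'$ on $U$ and with $D$ elsewhere. Then $\mathbb E\,\mathrm{dist}(D,B_U)=p\rho$. Moreover, $\theta^{U,B_U}=\theta(D')+\zeta$, where
$$\zeta=\frac{G(D';U)-G(D;U)}p-\bigl(\theta(D')-\theta(D)\bigr)\tag{7}$$
has mean zero.

Let $\pi_s$ be the selection distribution in round $s$ under $\theta(D')$, given the earlier part of $\omega$. Then
$$\ln\frac{P_{\theta(D')+\zeta}(\omega)}{P_{\theta(D')}(\omega)}=\sum_{s=1}^T\Bigl(\eta\sigma_s\zeta_{t_s}-\ln\sum_{t,\sigma}\pi_s(t,\sigma)e^{\eta\sigma\zeta_t}\Bigr).$$
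By Jensen's inequality and Lemma 6(b), the expectation of this expression is at least $-\epsilon\rho/8$.

Keep only the term $B=B_U$ in $\Phi$, and apply Jensen's inequality again:
$$\Phi(\omega)\ge e^{-Lp\rho-\epsilon\rho/8}P_{\theta(D')}(\omega)=e^{-\epsilon\rho/4}P_{\theta(D')}(\omega).$$
Maximizing over $D'$ proves the claim. □

Two properties of χ² remain to be proved. The first is the only place where $J$ enters the upper bound.

**Lemma 5** *For all $D$ and $t$, $0\le G_t(D)-\theta_t(D)\le\Delta J/p$.*

*Proof* Consider a nonempty column $o$. Let $u=o/|o|$, and let $V$ be the column after subsampling. Direct expansion gives
$$g(V)=\langle\nabla g(o),V\rangle-\sum_iw_i\frac{(V_i-u_i|V|)^2}{|V|},$$
where the last sum is zero if $V=0$. The first term has expectation $p\langle\nabla g(o),o\rangle=pg(o)$.

Given $|V|=s\ge1$, the variable $V_i$ is hypergeometric, with mean $su_i$ and variance at most $su_i$. The last sum therefore has expectation between 0 and $\sum_iw_iu_i\le\Delta$. Sum over the columns and divide by $p$. □

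The second property says that the fluctuation of (7) is controlled by the number of changed records, although all $n$ individuals are subsampled.

**Lemma 6** *For every $t$ and either sign:*

*(a) $\mathbb E\exp\bigl(\pm\eta(G_t(D;U)/p-\theta_t(D))\bigr)\le\exp(\epsilon n/(8T))$.*

*(b) The vector in (7) satisfies $\mathbb Ee^{\pm\eta\zeta_t}\le\exp(\epsilon\rho/(8T))$, where $\rho=\mathrm{dist}(D,D')$.*

*Proof* For a fixed set $S$ of individuals, let $Y=G_t(D;U)-G_t(D;U\setminus S)$. We claim that
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\exp(\Lambda^2\lambda^2p|S|/4)\qquad\text{for }|\lambda|\le2/\Lambda.\tag{8}$$

The columns contribute independently to $Y$. One contribution is $X=g(V+Z)-g(V)$, where $Z$ counts the sampled members of $S$ in that column and $V$ counts the other sampled members. Put $a=|\mathbb EZ|$ and $b=|\mathbb EV|$. If $a=0$, then $X=0$. Otherwise let
$$\nu=\frac a{\max\{a,b\}},\qquad\phi(o)=g(o+\mathbb EZ)-g(o),\qquad X_0=\phi(\mathbb EV).$$

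By Lemma 1, $|X-\phi(V)|\le\Delta\|Z-\mathbb EZ\|_1$, and $\phi$ is $2\Delta$-Lipschitz. If $b>a$, the second part of Lemma 1 also gives
$$|\phi(V)-X_0|=\Bigl|\int_0^1\bigl\langle\nabla g(V+y\,\mathbb EZ)-\nabla g(\mathbb EV+y\,\mathbb EZ),\,\mathbb EZ\bigr\rangle dy\Bigr|\le\frac{4\Delta a}b\|V-\mathbb EV\|_1.$$
In all cases,
$$|X-X_0|\le4\Delta\sum_{l=1}^{2I}|\xi_l|,$$
where the $\xi_l$ are the coordinates of $Z-\mathbb EZ$ and of $\nu(V-\mathbb EV)$.

A binomial variable $B$ with mean $\mu$ satisfies $\mathbb Ee^{s(B-\mu)}\le e^{\mu s^2}$ for $|s|\le1$. Since $\nu\le1$ and $\nu^2b\le a$, each $\xi_l$ satisfies $\mathbb E\cosh(s\xi_l)\le e^{as^2}$ in this range.

Let $X'$ be an independent copy of $X$. Jensen's inequality, symmetry, and the convexity of $\cosh$ give
$$\begin{aligned}\mathbb Ee^{\lambda(X-\mathbb EX)}&\le\mathbb E\cosh(\lambda(X-X'))\le\mathbb E\cosh(2\lambda(X-X_0))\\&\le\frac1{2I}\sum_l\mathbb E\cosh(16I\Delta\lambda\xi_l)\le\exp(a\Lambda^2\lambda^2/4).\end{aligned}$$
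The values of $a$ sum to $p|S|$ over the columns. This proves (8).

Now take $\lambda=\pm\eta/p$. Then $\Lambda|\lambda|=\sqrt{L/T}\le1$ and $\Lambda^2\lambda^2p=\epsilon/(8T)$. Part (a) follows by letting $S$ contain everyone.

For (b), let $S$ be the set on which $D$ and $D'$ differ, and define $Y'$ from $D'$ in the same way. Since $G_t(D;U\setminus S)=G_t(D';U\setminus S)$, we have
$$p\zeta_t=(Y'-\mathbb EY')-(Y-\mathbb EY).$$
The Cauchy–Schwarz inequality and (8) at $\pm2\lambda$ give $\mathbb Ee^{\lambda p\zeta_t}\le\exp(\Lambda^2\lambda^2p\rho)$, as required. □

### Complexity analysis

The envelope is a maximum over $2^{nd}$ databases, and it is normalized over $(2k)^T$ transcripts. A direct implementation takes exponential time. The purpose of MedChi is to establish which accuracy is possible.

## Evaluation

Our evaluation is analytical.

### Optimal error

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $n\to\infty$ with $\Delta\le n^{o(1)}$, $\ln k\le n^{o(1)}$, $J\ge4$, $\kappa\ge32$, and $d\ge n^{C/\ln\ln n}$. Then*
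$$\mathrm{Err}=n^{\pm o(1)}\cdot\frac1\epsilon\min\{\kappa,\;Jd+\sqrt{\kappa d}\}.$$

*Proof* Split RandChiDist has error at most $k\Delta(1+\ln k)/\epsilon$. Always answering zero has error at most $nI\le\Delta^2m_\alpha$. Thus $\mathrm{Err}\le n^{o(1)}\kappa/\epsilon$, which is the required upper bound if $d\ge\kappa$.

If $d<\kappa$, then $L=O(d)$, $T\le n^{o(1)}\kappa$, and $I\ell\le n^{o(1)}$. Theorem 4 gives $\mathrm{Err}\le n^{o(1)}(Jd+\sqrt{\kappa d})/\epsilon$.

For the lower bound, we may assume that $J\le n$, by monotonicity and because $\kappa\le n$. We have
$$\min\{\kappa,Jd+\sqrt{\kappa d}\}\le\min\{\kappa,Jd\}+\min\{\kappa,\sqrt{\kappa d}\}.$$
Theorem 2 supplies the second term.

For the first term, let $Q$ be the largest power of two not exceeding $\ln n/\ln\ln n$. Then $2^{8Q}$ and $J^\gamma$ are both $n^{O(1/\ln\ln n)}$, and $d\ge8^QJ^\gamma$ for a suitable $C$. If $\min\{J,\kappa\}\ge8^Q$, Theorem 1 applies. Otherwise,
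$$\min\{\kappa,Jd\}\le8^Q\min\{\kappa,d\}\le8^Q\min\{\kappa,\sqrt{\kappa d}\},$$
and Theorem 2 suffices. □

### Comparison with existing methods

Table 2 takes two equal groups, constant $\epsilon$, $k=n$ tables, and $d=\lceil n^{C/\ln\ln n}\rceil$.

**Table 2** Error bounds, omitting factors $n^{o(1)}$

| Columns $J$ | Split RandChiDist | Upper bound (3) | Lower bound from counts | Optimal error |
|---|---|---|---|---|
| $4$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $n^{1/2}$ | $n$ | $n^{3/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| $n^{3/4}$ | $n$ | $n^{7/8}$ | $n^{1/2}$ | $n^{3/4}$ |
| $n$ | $n$ | $n$ | $n^{1/2}$ | $n$ |

For wide tables, the comparison is tight up to a constant. Fix $Q$, let $\gamma=2/\log_2Q$, and suppose that
$$8^Q\le k\le\min\{J,\epsilon m_\alpha\},\qquad d\ge8^Qk^\gamma .$$
Apply the proof of Theorem 1 with $k$ columns. By (4), a constant fraction of the $k$ tables come from Proposition 1. Every $\epsilon$-differentially private mechanism therefore has average error $\Omega_Q(k\Delta/\epsilon)$ on this family. Split RandChiDist has average error exactly $k\Delta_R/\epsilon$. Its worst-case average error in this range is optimal up to a factor depending only on $\gamma$.

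## Discussion

The dependence on $J$ is caused by pure differential privacy. Under $(\epsilon,\delta)$-differential privacy, Gaussian noise [19] and the sensitivity bound of [1] give error $O(\Delta\sqrt{k\ln k\,\ln(1/\delta)}/\epsilon)$ for every $J$. In the last line of Table 2, with $\delta=n^{-2}$, this is $n^{1/2+o(1)}$, whereas pure privacy requires $n^{1-o(1)}$. Counts on the same records can be released with error $n^{1/2+o(1)}$ under either definition.

The results have three limitations. First, the lower bounds concern worst-case families and databases. They apply to the release of χ² values, and they do not rule out better methods that publish only decisions at a conventional significance level. Second, the rules in Theorem 1 are artificial. For multi-locus tables, Theorem 3 shows that the counting rate is unattainable in general, but it does not match Theorem 4. Third, Theorem 5 requires $d\ge n^{C/\ln\ln n}$. We do not know whether the term $Jd$ is necessary for records of polylogarithmic length.

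## Conclusion

Under the conditions of Theorem 5, the optimal error for releasing many χ² values with pure differential privacy is $\min\{\kappa,Jd+\sqrt{\kappa d}\}/\epsilon$, up to a factor $n^{o(1)}$. Dividing the budget of RandChiDist is nearly optimal until the number of tables reaches about $\min\{Jd,\epsilon m_\alpha\}$. Beyond that point, the optimal error grows at most like the square root of the number of tables. It remains open to attain this error efficiently and to determine the optimal error for multi-locus tables.
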